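\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\bF{{\mathbf{F}}}
\def\one{{\mathbf{1}}}
\def\cB{{\cal B}}\def\cC{{\cal C}}\def\cH{{\cal H}}\def\cL{{\cal L}}
\def\cN{{\cal N}}\def\cS{{\cal S}}\def\cT{{\cal T}}\def\cV{{\cal V}}
\def\cW{{\cal W}}\def\cX{{\cal X}}
\def\Risk{{\rm Risk}}
\def\Ror{{\rm Risk}_{\rm or}}
\def\Opt{{\rm Opt}}
\def\Prob{{\rm Prob}}
\def\Tr{{\rm Tr}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ov{\overline}
\def\qed{\hfill$\square$\par\medskip}

\begin{document}
\title{On the minimax risk of signal recovery under sparse nuisance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of a linear image of $[x;\nu]$ from $\omega=Ax+N\nu+\xi\in\bR^m$, where $x$ belongs to a symmetric convex set and the deterministic nuisance $\nu\in\bR^n$ has at most $s$ nonzero entries. We ask when guarantees valid for all sub-Gaussian noises $\xi$, such as those of polyhedral estimates, match the Gaussian minimax risk.

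(1) For linear forms and for the uniform norm, and for all $A$ and $N$, sparse nuisance is, up to an absolute constant, at least as harmful as nuisance from the $\ell_1$-ball of radius $s/\sqrt{\ln 2s}$ (in noise units). Hence, up to logarithmic factors, a convex program gives the minimax risk whenever $\nu$ can be estimated with $\ell_1$-error of order $s$, and the verifiable condition $Q_\infty$ is necessary for recovering all entries of $\nu$ at the noise level.

(2) For the same losses, and also for ellitopic signal sets with co-ellitopic norms, there always is a polyhedral estimate, of exponential size, whose risk is within logarithmic factors of that of an oracle facing $O(s^2\ln n)$ outliers at known locations. The exponent 2 is optimal.

(3) In general, $s$ has to be increased even when the benchmark is the minimax risk. We build linear regression problems where the sub-Gaussian risk of every estimate under $s$ outliers exceeds $k$ times the Gaussian minimax risk under $ks$ outliers, with $k\geq\exp\{c\sqrt{\ln m}\}$.
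\end{abstract}

\section{Situation and goals}
\subsection{Introduction}
When a signal from a convex set is observed through a linear map in Gaussian noise, near-optimal estimates can often be found without any assumption on the map. Donoho \cite{Don} proved this for linear forms. Juditsky and Nemirovski \cite{JN18,JN20,PUP} proved it for vector targets, when the signal set and the unit ball of the conjugate norm are ellitopes. In these results the upper risk bound holds for every sub-Gaussian noise and matches, up to logarithms, the minimax risk under Gaussian noise.

Bekri, Juditsky and Nemirovski \cite{BJN} add a sparse deterministic nuisance to this model:
\begin{equation}\label{obs}
\omega=Ax+N\nu+\xi,\qquad x\in\cX,\quad \nu\hbox{ has at most $s$ nonzero entries}.
\end{equation}
They first localize $\nu$, for instance by means of a verifiable condition called $Q_\infty$. They then treat what is left of $\nu$ as a bounded perturbation from a convex set, and obtain polyhedral estimates with computable risk bounds. The approach is developed further in \cite{JN26}. These results are upper bounds, and they leave open how much is lost. Replacing a sparse vector by an arbitrary point of an $\ell_1$-ball looks wasteful. So does $Q_\infty$, which for $n\geq2m$ can hold only when $s=O(\sqrt m)$.

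Our goal is to compare such bounds with the minimax risk for general $A$ and $N$. We obtain three results.
\begin{enumerate}
\item {\em For linear forms and the uniform norm, passing to the $\ell_1$-ball loses almost nothing.} For all $A,N,\cX$, the minimax risk is bounded from below by the value of an explicit convex program (Theorem \ref{th:low}). The bound is attained, up to logarithms, whenever $\nu$ can be estimated with $\ell_1$-error of order $s$ times the noise level. It also shows that $Q_\infty$ is nearly necessary for entrywise recovery of $\nu$ at the noise level, and that in this task the $\sqrt m$ limit applies to all estimates.
\item {\em Not knowing the locations costs at most squaring their number.} With no assumption on the matrices, a polyhedral estimate facing $s$ outliers is nearly as accurate as an oracle facing $O(s^2\ln n)$ outliers at known locations (Theorem \ref{th:sq}). This covers the whole ellitopic setting of \cite{BJN}, and the exponent 2 cannot be reduced. The estimate is not a polynomial time one.
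\item {\em Unconditional near-optimality does not extend from convex to sparse models.} Already for one linear form in linear regression with outliers, Gaussian noise can be easier than sub-Gaussian noise by more than any power of $\ln m$, simultaneously in the risk and in the number of outliers (Theorem \ref{th:sep}). Thus no risk bound valid for all sub-Gaussian noises is always near-minimax.
\end{enumerate}
We do not determine the smallest increase of $s$ which always restores near-optimality with respect to the minimax risk. By items 2 and 3, in the worst case it is by a factor between $\exp\{c\sqrt{\ln m}\}$ and $O(s\ln n)$.

Earlier sharp results on linear forms of sparse vectors concern particular designs: the identity matrix \cite{CL,CCT}, the location model with shifted observations \cite{KG}, and Gaussian random designs \cite{CG}. Theorem \ref{th:low} extends the lower bound phenomenon of Kotekal and Gao \cite{KG} to all matrices. Its proof uses moment matching in the spirit of \cite{LNS}. The estimate which attains the bound is the usual debiased one \cite{ZZ,JM14,JN26}. Necessity of $Q_\infty$ was known for estimates required to handle {\em nearly} sparse vectors \cite{JN11}, and Chen, Li, Tian and Zhu \cite{CLTZ} show that uniform-norm recovery needs about $s^2$ observations when the noise is adversarial as well. Here sparsity is exact and the noise is white Gaussian. For unions of convex sets, Cai and Low \cite{CL} bound the risk for a linear form by the modulus of continuity at an inflated noise level. This is essentially the case $t=1$ of Theorem \ref{th:sq}(i). To go further we use Maurey's sampling argument \cite{Pis} and the Gaussian priors of \cite{JN18}. The example behind Theorem \ref{th:sep} borrows low-degree extensions \cite{BFLS} and signed combinations of assignments \cite{DKRS} from complexity theory.

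\paragraph{Organization of the paper.} The rest of this section fixes the setting. Sections \ref{sec:low}, \ref{sec:sq} and \ref{sec:sep} contain the three results, in the above order. An encoding result used in Section \ref{sec:sep} is proved in the appendix.

\subsection{The problem}
In (\ref{obs}), the matrices $A\in\bR^{m\times p}$, $N\in\bR^{m\times n}$ and the nonempty closed convex set $\cX=-\cX\subset\bR^p$ are given, and $n\geq2$. We put $\theta=[x;\nu]$ and $\ov A=[A,N]$. The goal is to recover $B\theta\in\bR^q$ in a given norm $\|\cdot\|$. We denote by $\Theta^S$ the set of $\theta$ with $x\in\cX$ and $\nu$ supported on $S$, and set $\Theta_s=\bigcup_{|S|\leq s}\Theta^S$.

\paragraph{Normalization.} After rescaling, we may and do assume that {\em the columns of $N$ have Euclidean norms at most 1 and the noise intensity is 1}. Thus ``Gaussian'' means $\xi\sim\cN(0,I_m)$, and ``sub-Gaussian'' means $\bE e^{h^T\xi}\leq e^{\|h\|_2^2/2}$ for all $h$.

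\paragraph{Risks.} Estimates may be randomized. For $\epsilon\in(0,1/2)$, the $\epsilon$-risk of $\wh w$ is the infimum of those $\rho$ for which $\Prob\{\|\wh w(\omega)-B\theta\|>\rho\}\leq\epsilon$ for all admissible parameters and noise distributions. We use three quantities:
\begin{itemize}
\item $\Risk_\epsilon[\wh w|s]$ is the $\epsilon$-risk of $\wh w$ over $\Theta_s$ and all {\em sub-Gaussian} noises;
\item $\Risk_*(s)$ is the minimax $0.1$-risk over $\Theta_s$ under {\em Gaussian} noise;
\item $\Ror(s)$, the {\em oracle risk}, is the maximum over $|S|\leq s$ of the minimax $0.1$-risk over $\Theta^S$ under Gaussian noise.
\end{itemize}
Clearly $\Ror(s)\leq\Risk_*(s)$. If $\|\ov A\theta\|_2\leq1$, the laws of Gaussian observations stemming from $\theta$ and $-\theta$ are at total variation distance less than $0.7$. No test distinguishes them with both error probabilities at most $0.1$. Therefore
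\begin{equation}\label{two}
\theta\in\Theta_s,\ \ \|\ov A\theta\|_2\leq1\quad\Rightarrow\quad\|B\theta\|\leq\Ror(s).
\end{equation}

\subsection{Ellitopes}
The {\em ellitopic setting}, which is that of \cite{BJN}, is needed only in Theorem \ref{th:sq}(ii). In it, $\cX$ and the unit ball $\cB_*$ of the norm $\|\cdot\|_*$ conjugate to $\|\cdot\|$ are
\begin{equation}\label{ell}
\cX=\{x:[x^TT_1x;...;x^TT_Kx]\in\cT\},\qquad \cB_*=\{y:[y^TS_1y;...;y^TS_Ly]\in\cS\}.
\end{equation}
Here $T_i\succeq0$, $S_i\succeq0$, $\sum_iT_i\succ0$ and $\sum_iS_i\succ0$. The sets $\cT\subset\bR^K_+$, $\cS\subset\bR^L_+$ are convex, compact, have nonempty interiors, and contain, along with a point, all smaller nonnegative points.

\paragraph{Notation.} $O(1)$ and $c$ stand for positive absolute constants, $\|\cdot\|_0$ counts nonzero entries, $\|\cdot\|_{2,2}$ is the spectral norm, and $\phi_\cX$ is the support function of $\cX$. We set
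\[
\varkappa_I=\sqrt{2\ln(4I/\epsilon)}>2.
\]
For sub-Gaussian $\xi$ and any $I$ fixed vectors $g$, the inequalities $|g^T\xi|\leq\varkappa_I\|g\|_2$ hold simultaneously with probability at least $1-\epsilon/2$.

\section{Sparse versus bounded nuisance}\label{sec:low}
In this section $\|\cdot\|=\|\cdot\|_\infty$, so that $q=1$ is the case of a linear form. For a row $b^T=[b_x^T,b_\nu^T]$ of $B$ and $R>0$, let
\begin{align}
\Opt_b(R)&=\min_h\left\{\|h\|_2+\phi_\cX(b_x-A^Th)+R\|b_\nu-N^Th\|_\infty\right\}\label{opt}\\
&=\sup_{\theta=[x;z]}\left\{b^T\theta:\ x\in\cX,\ \|z\|_1\leq R,\ \|\ov A\theta\|_2\leq1\right\}.\label{dual}
\end{align}
The equality and the attainment of the minimum follow from convex duality, since $\theta=0$ satisfies the last constraint strictly. Let $\Opt(R)$ be the maximum of $\Opt_b(R)$ over the rows of $B$. Note that $\Opt(\alpha R)\leq\max[1,\alpha]\Opt(R)$. By \cite{Don}, $\Opt_b(R)$ is, within absolute constants, the minimax risk of recovering $b^T\theta$ when the nuisance runs through the $\ell_1$-ball of radius $R$.

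\subsection{Imitating a dense nuisance by a sparse one}
\begin{proposition}\label{pr:sim}
Let $U$ be a matrix with $n$ columns $u_j$, $\|u_j\|_2\leq1$, let $\pi\in\bR^n_+$, and let $d$ be a positive integer. There are random vectors $\nu^z\in\bR^n$, indexed by the points $z$ of the box $\{z:|z_j|\leq\pi_j\ \forall j\}$, such that $\bE\|\nu^z\|_0\leq e\sqrt d\,\|\pi\|_1$ and, for independent standard Gaussian $\xi$, the laws of
\[
U\nu^z+\xi\qquad\hbox{and}\qquad Uz+U\nu^0+\xi
\]
are at total variation distance at most $\frac12\sqrt d\,e^{-d/2}\|\pi\|_1$.
\end{proposition}
Nothing is assumed about the angles between the columns, because the proof uses the same Gaussian vector to smooth along each of them.

\medskip\noindent{\bf Proof. 1$^o$.} Let $a=\sqrt d/e$. By Bernstein's inequality, $|P'(0)|\leq(d/a)\max_{[-a,a]}|P|$ for polynomials $P$ of degree at most $d$. By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[-a,a]$, of total variation at most $d/a=e\sqrt d$, such that $\int P\,d\mu=P'(0)$ for all these $P$. In particular, $\int d\mu=0$.

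Let $\psi$ be measurable with $|\psi|\leq1$, and put $f(y)=\bE\psi(y+\xi)$. The $i$-th derivative of $t\mapsto f(y+tu_j)$ is bounded in magnitude by $\sqrt{i!}$, the Gaussian $L_2$-norm of the $i$-th Hermite polynomial. Taylor's formula and $d!\geq(d/e)^d$ give, for all $y$ and $j$,
\begin{equation}\label{tay}
\left|\int f(y+tu_j)\,\mu(dt)-u_j^T\nabla f(y)\right|\leq\frac da\cdot\frac{a^{d+1}}{\sqrt{(d+1)!}}\leq\sqrt d\,e^{-d/2}.
\end{equation}

\noindent{\bf 2$^o$.} The measure $\lambda_j=\pi_j|\mu|+z_j\mu$ is nonnegative. Its mass $\Lambda_j\leq e\sqrt d\,\pi_j$ does not depend on $z$. Let the entries of $\nu^z$ be independent, with the compound Poisson laws $e^{-\Lambda_j}\sum_{i\geq0}\lambda_j^{*i}/i!$. Then $\Prob\{\nu_j^z\neq0\}\leq\Lambda_j$, which proves the first claim.

The derivative in $z_j$ of the law of $\nu^z_j$ is the convolution of this law with $\mu$. Hence, for $Y_\tau=U\nu^{\tau z}+(1-\tau)Uz$, $0\leq\tau\leq1$,
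\[
\frac{d}{d\tau}\bE f(Y_\tau)=\sum_jz_j\,\bE\left\{\int f(Y_\tau+tu_j)\,\mu(dt)-u_j^T\nabla f(Y_\tau)\right\}.
\]
By (\ref{tay}), $|\bE f(Y_1)-\bE f(Y_0)|\leq\sqrt d\,e^{-d/2}\|\pi\|_1$. The supremum over $\psi$ of the left-hand side is twice the distance in question.\qed

\subsection{Lower bound on the minimax risk}
\begin{theorem}\label{th:low}
For all $A,N,B,\cX$ and every integer $s\geq1$, the minimax risk in the uniform norm satisfies
\[
\Opt\big(s/\sqrt{\ln 2s}\big)\leq120\,\Risk_*(s).
\]
\end{theorem}
{\bf Proof.} Fix a row $b$ and $\rho>\Risk_*(s)$. Let $\wh w$ be an estimate of $b^T\theta$ whose error exceeds $\rho$ with probability at most $0.1$ for all $\theta\in\Theta_s$. Applying (\ref{two}) to $[0;e_j]$, where $e_j$ is a basic orth, we get $\|b_\nu\|_\infty\leq\rho$. Thus the columns of the $(m+1)\times n$ matrix $U=\frac12[N;b_\nu^T/\rho]$ have norms at most 1.

Let $\theta=[x;z]$ be feasible for (\ref{dual}) with $R=s/\sqrt{\ln 2s}$. Put $\delta=1/40$, and apply Proposition \ref{pr:sim} with $\pi_j=2\delta|z_j|$ and $d=\lceil2\ln 2s\rceil\leq3\ln 2s$. Consider the two random parameters
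\[
\theta^\pm=[\pm\delta x;\ \tfrac12\nu^{\pm2\delta z}].
\]
Since $\sqrt dR\leq\sqrt3s$, Markov's inequality shows that each of them is outside $\Theta_s$ with probability at most $2\sqrt3e\delta<9.5\delta$. Append to the observation a noisy copy of the target, that is, put
\[
Y^\pm=[\ov A\theta^\pm+\xi;\ b^T\theta^\pm/\rho+\xi_0],\qquad[\xi;\xi_0]\sim\cN(0,I_{m+1}).
\]
As $\Prob\{|\xi_0|>2\}<0.05$, each of the vectors $[y;y_0]=Y^\pm$ satisfies
\begin{equation}\label{ev}
|\wh w(y)/\rho-y_0|\leq3
\end{equation}
with probability at least $0.85-9.5\delta$.

Let $Y=U\nu^0+[\xi;\xi_0]$. By Proposition \ref{pr:sim} and $e^{-d/2}\leq1/(2s)$, the law of $Y^\pm$ is within $\delta$ in total variation of the law of $Y\pm\delta[\ov A\theta;b^T\theta/\rho]$. Since $\|\ov A\theta\|_2\leq1$, the latter is within $0.4\delta$ of the law of $Y\pm\delta[0;b^T\theta/\rho]$. So each of these last two vectors satisfies (\ref{ev}) with probability at least $0.85-11\delta>1/2$. For some realization of $Y$, and of the randomization in $\wh w$, both of them do. This gives $\delta|b^T\theta|/\rho\leq3$.\qed

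The factor $\sqrt{\ln 2s}$ cannot be improved in order. In the location model $\omega_i=x+\nu_i+\xi_i$ one has $\Opt(R)\geq R/m$, while for $s=\lfloor m^{3/4}\rfloor$ the minimax risk is of order $s/(m\sqrt{\ln m})$ \cite{KG}.

\subsection{Attaining the bound}
We say that the nuisance is {\em $\chi$-localizable} if there is an estimate $\wh\nu(\omega)$ such that $\|\wh\nu-\nu\|_1\leq\chi s$ with probability at least $1-\epsilon/2$, for all $\theta\in\Theta_s$ and all sub-Gaussian noises.

\paragraph{Examples.} In each of the following cases, $\wh\nu$ is efficiently computable.

\smallskip\noindent{\bf A.} Let $H=[h_1,...,h_n]$ satisfy condition $Q_\infty(s,1/4)$, which means that all entries of $I_n-H^TN$ are at most $1/(4s)$ in magnitude. Put
\[
r_H=\max_j\left[\varkappa_n\|h_j\|_2+\phi_\cX(A^Th_j)\right],
\]
and let $\wh\nu$ minimize $\|u\|_1$ subject to $\|H^T(\omega-Nu)\|_\infty\leq r_H$ (cf.\ \cite{JN11,BJN}). With probability at least $1-\epsilon/2$, $\nu$ is feasible. Then $z=\wh\nu-\nu$ satisfies $\|z\|_1\leq2s\|z\|_\infty$ and $\|z\|_\infty\leq2r_H+\|z\|_1/(4s)$. Thus $\|z\|_\infty\leq4r_H$, and we can take $\chi=8r_H$.

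\smallskip\noindent{\bf B.} Let $N=I_m$ and $\|Ax\|_\infty\leq\beta$ on $\cX$, as in regression with a bounded regression function. Hard thresholding of $\omega$ at the level $\beta+\varkappa_m$ gives $\chi=2(\beta+\varkappa_m)$, for every $s$.

\smallskip\noindent{\bf C.} Let $P$ be the orthoprojector onto ${\rm Ker}\,A^T$. Assume the restricted eigenvalue condition: $\|PNz\|_2^2\geq\gamma\|z_S\|_2^2$ whenever $|S|\leq s$ and $\|z\|_1\leq2\|z_S\|_1$, where $z_S$ is the restriction of $z$ to $S$. Then the Dantzig selector applied to $P\omega$ gives $\chi=8\varkappa_n/\gamma$ \cite{BRT}.

\begin{corollary}\label{co:up}
Let the nuisance be $\chi$-localizable. For each row $b$ of $B$, let $h$ solve (\ref{opt}) with $R=\chi s$, and estimate $b^T\theta$ by $b_\nu^T\wh\nu+h^T(\omega-N\wh\nu)$. The resulting estimate $\wh w$ satisfies, in the uniform norm,
\[
\Risk_\epsilon[\wh w|s]\leq\varkappa_q\Opt(\chi s)\leq120\,\varkappa_q\big(1+\chi\sqrt{\ln 2s}\big)\Risk_*(s).
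\]
\end{corollary}
{\bf Proof.} The error is $h^T\xi-(b_x-A^Th)^Tx+(b_\nu-N^Th)^T(\wh\nu-\nu)$, which gives the first inequality. The second follows from Theorem \ref{th:low}.\qed

\subsection{Necessity of the verifiable condition}
Example A shows that $Q_\infty$ suffices for entrywise recovery of $\nu$. We now have a converse.

\begin{corollary}\label{co:nec}
{\rm(i)} Let $\rho<\infty$ be the value of $\Risk_*(s)$ for recovering $\nu$ in the uniform norm. Let $h_j$ solve (\ref{opt}) for the target $\nu_j$ and $R=s/\sqrt{\ln 2s}$. Then $H=[h_1,...,h_n]$ has $r_H\leq120\varkappa_n\rho$ and satisfies $Q_\infty(s',1/4)$ whenever
\[
s'\leq\frac{s}{480\,\rho\sqrt{\ln 2s}}.
\]
{\rm(ii)} For all $A$, $N$ and $\cX$, among any $2m$ entries of $\nu$ there is one whose minimax risk satisfies
\[
\Risk_*(s)\geq\frac{s}{240\sqrt{m\ln 2s}}.
\]
\end{corollary}
{\bf Proof.} Let $\rho_j$ be the minimax risk for $\nu_j$. By Theorem \ref{th:low},
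\[
\|h_j\|_2+\phi_\cX(A^Th_j)+R\|e_j-N^Th_j\|_\infty\leq120\rho_j,
\]
which gives (i). A principal $2m\times2m$ submatrix of $H^TN$ has rank at most $m$, so its squared Frobenius distance from $I_{2m}$ is at least $m$. One of its entries therefore differs from that of $I_{2m}$ by at least $1/(2\sqrt m)$, which gives (ii).\qed

Thus, up to logarithmic factors in accuracy and in sparsity, convex programming decides whether all entries of $\nu$ can be recovered at the noise level, and recovers them when they can. By (ii), if $n\geq2m$, a bounded risk for all entries requires $s=O(\sqrt{m\ln 2m})$. So the sparsity restriction in debiased inference \cite{ZZ,JM14} is necessary, up to logarithms, for {\em every} fixed design with $n\geq2m$. It can be relaxed for Gaussian designs drawn independently of the parameter \cite{JM18}. There is no contradiction, since our least favorable parameter depends on the design.

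\section{Unknown versus known locations}\label{sec:sq}
We now drop all assumptions on the matrices.

\paragraph{Estimate construction.} The estimate is specified by $I$ common contrast vectors $g$, and by $I$ more contrast vectors $g_S$ for every set $S$ of $\min[2s,n]$ indices. We select any $\wh\theta\in\Theta_s$ such that, for all contrasts,
\begin{equation}\label{poly}
|g^T(\omega-\ov A\wh\theta)|\leq\varkappa_I\|g\|_2,\qquad
|g_S^T(\omega-\ov A\wh\theta)|\leq\ov\varkappa\|g_S\|_2,\qquad
\ov\varkappa^2:=\varkappa_I^2+4s\ln n.
\end{equation}
We put $\wh w=B\wh\theta$, or $\wh w=0$ if there is no such $\wh\theta$.

\begin{theorem}\label{th:sq}
For all $A,N,B$ and all integers $s,t\geq1$, the contrasts can be chosen so that the following holds.

{\rm(i)} For the uniform norm and any $\cX$, with $I=q$,
\[
\Risk_\epsilon[\wh w|s]\leq8\Big(\varkappa_q+\sqrt{t^{-1}s\ln n}\Big)\Ror(2st).
\]

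{\rm(ii)} In the ellitopic setting (\ref{ell}), with $I=m$,
\[
\Risk_\epsilon[\wh w|s]\leq O(1)\sqrt{\ln(2K)\ln(2L)\ln(2m)}\,\Big(\varkappa_m+\sqrt{t^{-1}s\ln n}\Big)\Ror(2st).
\]
In particular, the risk is within logarithmic factors of $\Ror(2s\lceil s\ln n\rceil)$. For a linear form and $\epsilon=0.1$, it is within an absolute constant of this quantity.
\end{theorem}
The whole tradeoff in $t$ is sharp up to logarithms. Take $A=0$, $N=I_n$, $n=s^2$, and the target $\sum_j\nu_j$ (cf.\ \cite{CL,CCT}). Then $\Ror(k)\leq2\sqrt k$, and $\Opt(R)\geq R$ for $R\leq s$. By Theorem \ref{th:low},
\[
\Risk_*(s)\geq c\sqrt{\frac{s}{t\ln 2s}}\ \Ror(2st)\qquad\hbox{for all }t\geq1.
\]

\noindent{\bf Proof. 1$^o$.} We may assume $\Ror(2st)<\infty$. There are at most $n^{2s}$ sets $S$, so the true $\theta$ satisfies (\ref{poly}) with probability at least $1-\epsilon$. In this case $\Delta=(\wh\theta-\theta)/2$ belongs to some $\Theta^S$, and
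\begin{equation}\label{del}
|g^T\ov A\Delta|\leq\varkappa_I\|g\|_2,\qquad|g_S^T\ov A\Delta|\leq\ov\varkappa\|g_S\|_2 .
\end{equation}
We need contrasts for which (\ref{del}) forces $\|B\Delta\|$ to be small. We use the following form of the minimax theorem.
\begin{quote}
(M) Let $\cC$ be convex and $\cH$ be convex and compact. Let $F(u,h)$ be real-valued, concave in $u\in\cC$, and affine and continuous in $h\in\cH$. If $\min_hF(u,h)\leq0$ for every $u$, then there is $h\in\cH$ such that $F(u,h)\leq0$ for all $u$.
\end{quote}

\noindent{\bf 2$^o$. Proof of (i).} Let $\rho=\Ror(2st)$, and fix a row $b$. By (\ref{two}) and scaling, $b^T\theta\leq\rho(1+\|\ov A\theta\|_2)$ on $\Theta_{2st}$. Put
\[
\cL=\{\theta\in\Theta_{2s}:\|\ov A\theta\|_2\leq\sqrt t\}.
\]
A point $\theta$ of the convex hull of $\cL$ is the mean of a finitely supported distribution on $\cL$. The average $\wt\theta$ of $t$ independent draws from it lies in $\Theta_{2st}$, and $\bE\|\ov A(\wt\theta-\theta)\|_2^2\leq1$. Hence
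\[
b^T\theta=\bE\,b^T\wt\theta\leq\rho(2+\|\ov A\theta\|_2).
\]
By (M), there is $g$ with $\|g\|_2\leq\rho$ and $(b-\ov A^Tg)^T\theta\leq2\rho$ on $\cL$. By scaling,
\[
(b-\ov A^Tg)^T\theta\leq2\rho(1+\|\ov A\theta\|_2/\sqrt t)\qquad\forall\theta\in\Theta_{2s}.
\]
Applying (M) on the convex set $\Theta^S$, we find $g_S$ with $\|g_S\|_2\leq2\rho/\sqrt t$ and
\[
b^T\theta\leq2\rho+(g+g_S)^T\ov A\theta\qquad\forall\theta\in\Theta^S.
\]
Use these contrasts, for all rows $b$. By (\ref{del}), $|b^T\Delta|\leq\rho(2+\varkappa_q+2\ov\varkappa/\sqrt t)$, and (i) follows.

\medskip\noindent{\bf 3$^o$. A concave majorant of the loss.} To prove (ii), we repeat this argument with covariance matrices in place of vectors. For $W\succeq0$, let
\[
\Psi(W)=\big(\sup\bE\,y^TB\theta\big)^2,
\]
where the supremum is over zero mean jointly Gaussian pairs $(y,\theta)$ with $\bE\theta\theta^T=W$ and $[\bE y^TS_iy]_{i\leq L}\in\cS$. The function $\Psi$ is positively homogeneous of degree 1. Taking $y$ and $\theta$ proportional to one scalar Gaussian variable shows that
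\begin{equation}\label{maj}
\Psi(\Delta\Delta^T)\geq\|B\Delta\|^2.
\end{equation}
If $(y_1,\theta_1)$ and $(y_2,\theta_2)$ are independent pairs admissible for $W_1$ and $W_2$, and $a_1^2+a_2^2=1$, then $(a_1y_1+a_2y_2,\theta_1+\theta_2)$ is admissible for $W_1+W_2$. Optimizing over $a_1,a_2$ gives $\Psi(W_1+W_2)\geq\Psi(W_1)+\Psi(W_2)$. Thus $\Psi$ is concave.

For admissible $y$ we have $\|y\|_*^2\leq\max_i[y^TS_iy/\bE y^TS_iy]$, where $0/0=0$. Each nonzero ratio is a convex combination of $\chi^2_1$ variables, so the expected exponential of a quarter of it is at most $\sqrt2$. It follows that $\bE\|y\|_*^2\leq O(1)\ln(2L)$, whence
\begin{equation}\label{cs}
\Psi(W)\leq O(1)\ln(2L)\,\bE_{\theta\sim\cN(0,W)}\|B\theta\|^2.
\end{equation}

\noindent{\bf 4$^o$. Using the oracle.} Let $\cW^S$ be the convex set of covariance matrices of zero mean vectors $[x;\nu]$ with $\nu$ supported on $S$ and $[\bE x^TT_ix]_{i\leq K}\in\cT$. Write $\ov W=\ov AW\ov A^T$. We claim that, for $\rho=O(1)\sqrt{\ln(2K)\ln(2L)}\,\Ror(2st)$,
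\begin{equation}\label{orc}
\Psi(W)\leq\rho^2(1+\|\ov W\|_{2,2})\qquad\forall W\in\cW^S,\ |S|\leq2st.
\end{equation}
By scaling, we may assume $\|\ov W\|_{2,2}\leq1$. As in 3$^o$, there is $\lambda=O(1)\sqrt{\ln(2K)}\geq1$ such that the prior $\cN(0,W/\lambda^2)$ gives probability at least $0.9$ to $\Theta^S$. So for every $r>\Ror(2st)$, some estimate has error at most $r$ with probability at least $0.8$ under this prior. The posterior distribution is Gaussian with covariance
\[
W^{1/2}\big(\lambda^2I+W^{1/2}\ov A^T\ov AW^{1/2}\big)^{-1}W^{1/2}\succeq W/(2\lambda^2).
\]
By Anderson's lemma, $\Prob_{\theta\sim\cN(0,W)}\{\|B\theta\|\leq\sqrt2\lambda r\}\geq0.8$. The second moment of a norm of a zero mean Gaussian vector is at most $O(1)$ times its squared median. Together with (\ref{cs}), this proves (\ref{orc}).

\medskip\noindent{\bf 5$^o$. Synthesis of contrasts.} Now let
\[
\cL=\bigcup_{|S|\leq2s}\{W\in\cW^S:\|\ov W\|_{2,2}\leq t\}.
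\]
Draw $W_1,...,W_t$ independently from a finitely supported distribution on $\cL$. Inequality (\ref{orc}) applies to their average. For independent positive semidefinite $m\times m$ matrices $V_i$ with $\|V_i\|_{2,2}\leq1$, one has $\bE\|\sum_iV_i\|_{2,2}\leq2\|\bE\sum_iV_i\|_{2,2}+\ln m$ \cite[Theorem 5.1.1]{Tro}. We take $V_i=\ov W_i/t$ and $\alpha=1+\ln m$, and use concavity of $\Psi$, to get
\[
\bE\Psi(W_1)\leq\bE\Psi\Big(\frac1t\sum_iW_i\Big)\leq\rho^2\big(\alpha+2\|\bE\ov W_1\|_{2,2}\big).
\]
Apply (M), with $\cC$ the set of finitely supported distributions on $\cL$ and $\cH=\{G\succeq0:\Tr(G)=1\}$. We obtain $G\in\cH$ such that $\Psi(W)\leq\rho^2[\alpha+2\Tr(G\ov W)]$ on $\cL$. By scaling,
\[
\Psi(W)\leq\rho^2\big[\alpha(1+\|\ov W\|_{2,2}/t)+2\Tr(G\ov W)\big]\qquad\forall W\in\cW^S,\ |S|\leq2s.
\]
As $\Psi$ is concave, (M) applied on $\cW^S$ allows us to replace $\|\ov W\|_{2,2}$ here by $\Tr(G_S\ov W)$, with $G_S\in\cH$ independent of $W$. Take as contrasts orthonormal eigenbases of $G$ and of the matrices $G_S$. Since $\Delta\Delta^T\in\cW^S$ for $\Delta\in\Theta^S$, relations (\ref{del}) and (\ref{maj}) give
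\[
\|B\Delta\|^2\leq\rho^2\big[\alpha(1+\ov\varkappa^2/t)+2\varkappa_m^2\big],
\]
and (ii) follows.\qed

\section{Gaussian versus sub-Gaussian noise}\label{sec:sep}
Corollary \ref{co:up} needs localizability, and Theorem \ref{th:sq} increases the number of outliers. One might hope to avoid both at the price of logarithmic factors. This is impossible.

\begin{theorem}\label{th:sep}
For every large enough integer $k$ there are integers $s$ and $p\leq m\leq\exp\{O(1)\ln^2k\}$, a matrix $A\in\bR^{m\times p}$ and a vector $b\in\bR^p$ with the following property. For $N=I_m$, the target $b^Tx$, and any $\cX$ containing the unit Euclidean ball,
\[
\Risk_*(ks)\leq O(1)k^{-3/2},\qquad\hbox{while}\qquad\Risk_\epsilon[\wh w|s]\geq c
\]
for every estimate $\wh w$ and every $\epsilon<1/2$.
\end{theorem}
The idea is as follows. We build exponentially many vectors $X_z$ such that a random one of them is a legitimate sub-Gaussian noise. If the noise is known to be Gaussian, energy measurements reveal a part of $z$, and this tells us which contrast to apply. The next proposition forces all signals that outliers can conceal to act as short combinations of the $X_z$. Below, $\one$ is the all-ones vector, and the wires of a circuit are its inputs and the outputs of its gates.

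\begin{proposition}\label{pr:enc}
Consider a Boolean circuit with gates of fan-in at most two, and let $Z$ be the set of all its inputs. Let $X$ be a matrix with columns $X_z$, $z\in Z$, such that each row of $X$, as a function of $z$, is determined by the values of at most three wires. Let the number of wires, the number of rows, and a positive integer $k$ be at most $G$, where $G\geq2$. Then there are $s$ and a $0/1$ matrix $E$, with at most $\exp\{O(1)\ln^2G\}$ rows and with columns indexed by $Z$, such that
\begin{itemize}
\item[\rm(a)] every column of $E$ has exactly $s$ ones;
\item[\rm(b)] if $x\in\bR^Z$ and $\|Ex\|_0\leq ks$, then $Xx=Xx'$ and $\one^Tx=\one^Tx'$ for some $x'$ with $\|x'\|_0\leq4k$.
\end{itemize}
\end{proposition}
For the proof, see the appendix.

\medskip\noindent{\bf Proof of Theorem \ref{th:sep}.} Throughout, $k$ is large, and $o(1)$ refers to $k\to\infty$.

\medskip\noindent{\bf 1$^o$. The vectors $X_z$.} Put
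\[
\ell=8k,\qquad r=k^{23},\qquad D=k^{24},\qquad M=16\ell^2D.
\]
For $a_1,...,a_M\in\{0,1\}^D$, define the unit vectors
\[
\beta(w)=M^{-1/2}\big[(-1)^{a_i^Tw}\big]_{i\leq M},\qquad w\in\{0,1\}^D.
\]
We choose the $a_i$ so that every $r$ of them are linearly independent modulo 2, and $|\beta(w)^T\beta(w')|\leq1/(2\ell)$ for $w\neq w'$. A uniformly random choice fails with probability at most $(M+1)^r2^{-D}+2^{D+1}e^{-2D}<1$, by the union bound and Hoeffding's inequality. Consequently,
\begin{equation}\label{gram}
\hbox{the Gram matrix of at most $\ell$ distinct vectors $\beta(w)$ is $\succeq\frac12I$.}
\end{equation}
Let $Q\in[4\ell D,8\ell D]$ be a prime. We identify $v\in\{0,1\}^D$ with the polynomial of degree less than $D$ over $\bF_Q$ which has coefficients $v$. Let $Z$ consist of all $z=(v,\{w_i\}_{i\in\bF_Q})$ with $v,w_i\in\{0,1\}^D$. The vector $X_z$ is made of $Q^2+1$ blocks of length $M$:
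\begin{itemize}
\item the {\em head}, equal to $\sqrt r\beta(v)$;
\item the {\em cells} $(i,j)\in\bF_Q^2$, equal to $\sqrt r\beta(w_i)$ if $j=v(i)$, and to 0 otherwise.
\end{itemize}
Each entry of $X_z$ is determined by at most two wires of a circuit of size $k^{O(1)}$. Let $X$ be the matrix with columns $X_z$, and let $\ov M=M(Q^2+1)$ be its number of rows.

\medskip\noindent{\bf 2$^o$. A random $X_z$ is sub-Gaussian.} Let $w$ be uniform and $\|h\|_2=1$. The entries of $\sqrt M\beta(w)$ are $r$-wise independent signs. So $\eta=\sqrt r\,h^T\beta(w)$ has zero mean and, as $r\leq M$, $\bE\eta^{2i}\leq(2i)^i$ for $2i\leq r$. The same bound holds for $2i>r$, because $|\eta|\leq\sqrt r$. These moment bounds imply that $\sqrt r\beta(w)/c_0$ is sub-Gaussian for an absolute constant $c_0\geq1$. Taking expectation first over the independent $w_i$ with $v$ fixed, and then over $v$, we see that $X_z/c_0$ is sub-Gaussian when $z$ is uniform on $Z$.

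\medskip\noindent{\bf 3$^o$. Short combinations in Gaussian noise.} We claim the following.
\begin{quote}
($*$) Let $x'$ be unknown and deterministic, with $\|x'\|_0\leq\ell$. Let $y=Xx'+\zeta+e$, where $\zeta\sim\cN(0,I_{\ov M})$, and $e$, $\|e\|_2\leq1$, may depend on $\zeta$. Then $\one^Tx'$ can be estimated from $y$ with error $O(1)k^{-3/2}$, with probability $1-o(1)$ uniformly in $x'$.
\end{quote}
Call $v$ {\em active} if it is the first component of some $z$ with $x'_z\neq0$. Let $t_v$ be the sum of $x'_z$ over these $z$, so that $\one^Tx'=\sum_vt_v$. Call $v$ {\em heavy} if $|t_v|\geq k^{-3}$. The graph $\{(i,v(i)):i\in\bF_Q\}$ of any $v$ shares at most $\ell D\leq Q/4$ cells with the graphs of the active polynomials other than $v$.

The vector $Xx'$ vanishes in cells outside all active graphs. In a cell which lies on the graph of a heavy $v$ and on no other active graph, it equals $\sqrt r$ times a combination of at most $\ell$ distinct vectors $\beta(w)$, with coefficients summing to $t_v$. By (\ref{gram}), its squared norm there is at least $rt_v^2/(2\ell)\geq k^{16}/16$.

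By Gaussian concentration, with probability $1-o(1)$ the norm of $y$ in every cell is within $k+1$ of $\sqrt{M+u^2}$, where $u$ is the norm of $Xx'$ in that cell. Mark the cells where the norm of $y$ exceeds $\sqrt M+k+1$. Since $\sqrt M=32k^{13}$, no cell of the first kind is marked, and all cells of the second kind are. Let $\cV$ be the set of those $v$ whose graph has more than $Q/2$ marked cells. Then $\cV$ contains all heavy $v$, and only active ones.

Let $g$ be the shortest vector with $g^T\beta(v)=1$ for all $v\in\cV$. Our estimate is $g^Ty_{\rm head}/\sqrt r$. By (\ref{gram}), $\|g\|_2\leq\sqrt{2\ell}$. Moreover, $g$ lies in the span of the active $\beta(v)$, a fixed subspace of dimension at most $\ell$. With probability $1-o(1)$, the projection of $\zeta_{\rm head}$ onto this subspace has norm at most $k$. The error is then at most
\[
\ell k^{-3}(1+\sqrt{2\ell})+(k+1)\sqrt{2\ell/r}\leq O(1)k^{-3/2},
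\]
which proves ($*$).

\medskip\noindent{\bf 4$^o$. The regression problem.} Let $E$ and $s$ be given by Proposition \ref{pr:enc}, with $2k$ in the role of $k$. Let $J=(ks\ov M)^3$, and let $\wt X$ consist of $J$ copies of $X/\sqrt J$ stacked vertically. Put
\[
A=[\Gamma E;\wt X],\qquad b=\one,
\]
where $\Gamma$ is a large number chosen below. Then $m\leq\exp\{O(1)\ln^2k\}$. By (a), $b$ belongs to the row space of $A$. Projecting $x$ onto this space changes neither $Ax$ nor $b^Tx$ and does not increase $\|x\|_2$. So the problem reduces to one with $p\leq m$, and we may keep working with $x\in\bR^Z$.

\medskip\noindent{\bf 5$^o$. The lower bound.} Draw $z,z'$ independently and uniformly from $Z$, and let $e_z$ be the basic orths of $\bR^Z$. Consider two scenarios:
\[
\begin{array}{lll}
c_0x=e_z,&\quad c_0\nu=-[\Gamma Ee_z;0],&\quad c_0\xi=-[0;\wt Xe_{z'}];\\[2pt]
c_0x=-e_{z'},&\quad c_0\nu=[\Gamma Ee_{z'};0],&\quad c_0\xi=[0;\wt Xe_z].
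\end{array}
\]
In each of them $[x;\nu]\in\Theta_s$, and the noise is independent of $[x;\nu]$. It is sub-Gaussian by 2$^o$, since stacking is an isometry. The observations coincide, while the targets are $\pm1/c_0$. So in one of the scenarios, the error of any estimate is at least $1/c_0$ with probability at least $1/2$. Hence $\Risk_\epsilon[\wh w|s]\geq1/c_0$.

\medskip\noindent{\bf 6$^o$. The upper bound.} Let the noise be Gaussian, let $x$ be arbitrary, and let $\|\nu\|_0\leq ks$. Denote by $\omega_1,\xi_1$ the parts of $\omega,\xi$ corresponding to $\Gamma E$. Let $(\wh x,\wh\nu)$ minimize $\|\omega_1-\Gamma E\wh x-\wh\nu\|_2$ subject to $\|\wh\nu\|_0\leq ks$. After deleting at most $2ks$ rows of $E$, we get a matrix $E'$ with $\|E'(x-\wh x)\|_2\leq2\|\xi_1\|_2/\Gamma$. Write
\[
x-\wh x=\Delta+\Delta',\qquad\Delta\in{\rm Ker}\,E',\quad\Delta'\perp{\rm Ker}\,E'.
\]
Then $\|E\Delta\|_0\leq2ks$. There are finitely many matrices $E'$, so for large enough $\Gamma$, independent of $x$ and $\nu$, we have $\|X\Delta'\|_2\leq1/2$ and $|\one^T\Delta'|\leq k^{-2}$ with probability at least $0.99$. By (b), there is $x'$ with
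\[
\|x'\|_0\leq\ell,\qquad Xx'=X\Delta,\qquad\one^Tx'=\one^T\Delta.
\]
Note that $x'$ depends on the noise only through $\xi_1$.

The remaining observations contain $J$ noisy copies of each entry of $Xx/\sqrt J$, and at most $ks$ of them are corrupted. With probability at least $0.99$, all entries of $\xi$ are at most $\lambda=\sqrt{2\ln(200m)}$ in magnitude. The median of each group of copies is then within $\lambda$ of the true value. Project each copy onto the segment of radius $2\lambda$ centered at this median. Clean copies do not move, and a corrupted copy ends within $4\lambda$ of its uncorrupted value. Summing each group and dividing by $\sqrt J$, we obtain $Xx+\zeta+e'$. Here $\zeta\sim\cN(0,I_{\ov M})$ is independent of $\xi_1$, and $\|e'\|_2\leq4\lambda ks\sqrt{\ov M/J}\leq1/2$.

Subtracting $X\wh x$, we get $Xx'+\zeta+e$ with $\|e\|_2\leq1$. Apply ($*$) conditionally on $\xi_1$, and add $\one^T\wh x$ to the result. With probability at least $0.98-o(1)$, this recovers $\one^Tx$ with error $O(1)k^{-3/2}$.\qed

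\appendix
\section{Proof of Proposition \ref{pr:enc}}
\paragraph{1$^o$. The matrix $E$.} Make a list of $J\leq3G$ ordered triples of wires, with repetitions allowed. It contains one triple for each gate (its inputs and its output), one for each row of $X$ (the wires which determine it), and one containing each input wire.

Identify the wires with distinct points of $\{0,1\}^a$, $a=\lceil\log_2G\rceil$. Put $\ov k=8kJ$, and let $\bF$ be the smallest prime field with $|\bF|>3+6aJ\ov k^2$. For $z\in Z$, let $f_z$ be the multilinear polynomial on $\bF^a$ which equals, at each wire, the value of this wire on input $z$, and vanishes at the other points of $\{0,1\}^a$. Let $\gamma_j:\bF\to\bF^a$ be the curve of degree at most 2 which visits the wires of the $j$-th triple at $\tau=0,1,2$. For $u\in\bF^a$, put
\[
\gamma_{j,u}(\tau)=\gamma_j(\tau)+\tau(\tau-1)(\tau-2)u.
\]
We call the following functions of $z$ {\em views}:
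\begin{itemize}
\item for each $y\in\bF^a$, the value $f_z(y)$, this view being listed $J$ times;
\item for each pair $(j,u)$, the univariate polynomial $f_z\circ\gamma_{j,u}$, of degree at most $3a$.
\end{itemize}
There are $s=2J|\bF|^a$ views. The matrix $E$ has a row for each view and each value it takes. The entry of this row in column $z$ is 1 if the view takes this value at $z$, and 0 otherwise. Thus (a) holds, and the number of rows is at most $s|\bF|^{3a+1}\leq\exp\{O(1)\ln^2G\}$.

\paragraph{2$^o$. Choosing a common point.} Regard $x\in\bR^Z$ as a signed measure on $Z$, and let $x_y$ and $x_{j,u}$ be its images under the views. The vector $Ex$ is the list of these images. If $\|Ex\|_0\leq ks$, then, for uniform $y$ and $u$,
\[
\bE\|x_y\|_0\leq2k,\qquad\sum_j\bE\|x_{j,u}\|_0\leq2kJ.
\]
Draw $y\in\bF^a$ and $\tau\in\bF\setminus\{0,1,2\}$ uniformly and independently, and define $u_j$ by $\gamma_{j,u_j}(\tau)=y$. Each $u_j$ is uniform and independent of $\tau$. By Markov's inequality, the events $\|x_y\|_0>4k$ and $\sum_j\|x_{j,u_j}\|_0>\ov k$ have probabilities at most $1/2$ and $1/4$.

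Distinct polynomials of degree at most $3a$ agree at no more than $3a$ points. So the probability that, for some $j$, the support of $x_{j,u_j}$ has at most $\ov k$ elements, two of which agree at $\tau$, is at most
\[
J\cdot\frac{\ov k^2}{2}\cdot\frac{3a}{|\bF|-3}<\frac14.
\]
Hence we can fix $y$ and $\tau$ such that $\|x_y\|_0\leq4k$ and, for every $j$, the polynomials in the support of $x_{j,u_j}$ take distinct values at $\tau$.

\paragraph{3$^o$. Decoding.} Evaluation at $\tau$ maps the measure $x_{j,u_j}$ to $x_y$, and it is injective on the support. It is therefore a weight-preserving bijection between the two supports. For $v$ in the support of $x_y$, let $P_{j,v}$ be the corresponding polynomial. Assign the values $P_{j,v}(0),P_{j,v}(1),P_{j,v}(2)$ to the wires of the $j$-th triple.

For fixed $v$, these assignments are consistent. Indeed, let $w$ be a wire of the $j$-th triple. The image of $x$ under $z\mapsto(f_z(y),f_z(w))$ does not depend on $j$. It is also an image of $x_{j,u_j}$, so it has exactly one atom with first component $v$. The second component of this atom is the value assigned to $w$.

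Every $P_{j,v}$ is of the form $f_z\circ\gamma_{j,u_j}$ for some $z\in Z$. Hence the assigned values are Boolean and satisfy every gate, that is, they are the values of the wires on some input $z_v\in Z$. Let $x'$ be the sum over $v$ of the masses $x_y(v)$ placed at the points $z_v$. Then $\|x'\|_0\leq4k$, and $x'$ has the same image as $x$ on the values of every listed triple of wires. This gives $Xx'=Xx$ and $\one^Tx'=\one^Tx$.\qed

\begin{thebibliography}{99}\small
\bibitem{BFLS} L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. {\em Proc. STOC}, 1991.
\bibitem{BJN} Y. Bekri, A. Juditsky, A. Nemirovski. On robust recovery of signals from indirect observations. arXiv:2501.01935, 2025.
\bibitem{BRT} P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. {\em Ann. Statist.} 37, 2009.
\bibitem{CG} T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\em Ann. Statist.} 45, 2017.
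\bibitem{CL} T. Cai, M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. {\em Ann. Statist.} 32, 2004.
\bibitem{CLTZ} Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
\bibitem{CCT} O. Collier, L. Comminges, A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. {\em Ann. Statist.} 45, 2017.
\bibitem{DKRS} I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. {\em Combinatorica} 23, 2003.
\bibitem{Don} D. Donoho. Statistical estimation and optimal recovery. {\em Ann. Statist.} 22, 1994.
\bibitem{JM14} A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. {\em J. Mach. Learn. Res.} 15, 2014.
\bibitem{JM18} A. Javanmard, A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. {\em Ann. Statist.} 46, 2018.
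\bibitem{JN11} A. Juditsky, A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. {\em IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{JN18} A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. {\em Math. Stat. Learn.} 1, 2018.
\bibitem{JN20} A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. {\em Electron. J. Stat.} 14, 2020.
\bibitem{PUP} A. Juditsky, A. Nemirovski. {\em Statistical Inference via Convex Optimization.} Princeton University Press, 2020.
\bibitem{JN26} A. Juditsky, A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182, 2026.
\bibitem{KG} S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. {\em IEEE Trans. Inform. Theory} 71, 2025.
\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} 113, 1999.
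\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Tro} J. Tropp. An introduction to matrix concentration inequalities. {\em Found. Trends Mach. Learn.} 8, 2015.
\bibitem{ZZ} C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. {\em J. R. Stat. Soc. B} 76, 2014.
\end{thebibliography}
\end{document}
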